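\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\XtoY}{{X\rightarrow Y}}
\newcommand{\YtoX}{{Y\rightarrow X}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\I}{\textnormal{I}}
\newcommand{\II}{\textnormal{II}}
\newcommand{\cov}{\textnormal{Cov}}
\newcommand{\pr}{\textnormal{pr}}
\newcommand{\CI}{\widehat{\textnormal{CI}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of identification for possibly bi-directional causal
relationships with invalid instrumental variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
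\maketitle

\begin{abstract}
The causal direction between two traits is hard to determine when confounders
are unmeasured, instruments may be invalid and feedback is possible. Li, Duan
and Li (2024) proved that it is identifiable if an enhanced plurality rule holds
in one unspecified direction and a covariance heterogeneity condition holds in
the other. The two effects are then identifiable as well, up to two points when
there is feedback. We give a short, self-contained proof of this result at full
strength, including its explicit identification formulas. Each instrument is
regarded as a vote for a line in the plane. The plurality rule makes the winner
one of the two lines defined by the structural equations, and one moment
identity leads from that line to the other. The same argument shows that one of
the three comparisons in the enhanced plurality rule is unnecessary for
identifiability. Under standard regularity conditions, it also gives consistent
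discovery and valid confidence intervals.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Mendelian randomization usually begins by naming one trait the exposure and the
other the outcome. When each trait may affect the other, this choice is itself
in question. An instrument that is valid for one direction is then invalid for
the other, and pleiotropy supplies further invalid instruments.

\citet{li2024} resolved this problem for a linear model. Their procedure, called
PCH, obtains one effect as the mode of the ratio estimands and the other from
heteroscedasticity. It is run once for each ordering of the traits. Their main
result, stated in three parts as their Theorems 1--3, is that the two runs
identify the causal direction and the effects, the latter up to two points in
the bi-directional case.

The statement covers two alternative assumptions, four causal graphs and two
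runs, and a run can break down at either of two steps. Most of these
distinctions come from describing a line by its slope, which depends on the
ordering of the traits and may be infinite. We work with the lines themselves.

\subsection{Prior works}

When the direction is known, the plurality rule of \citet{hartwig2017} and
\citet{guo2018} identifies the effect as a mode. Another approach uses
heteroscedastic errors in place of exclusion restrictions
\citep{rigobon2003,lewbel2012,tchetgen2021}. The idea of using the residual of
one identified equation to identify a second appears in \citet{hausman1983}.

When feedback is allowed, \citet{liye2025} observed that the valid instruments
for the two directions form two clusters of ratios, one at the forward effect
and one at the reciprocal of the reverse effect. These clusters are our two
lines. Recovering a mixing matrix from the lines on which points accumulate is
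also familiar in sparse source separation \citep{bofill2001}. The two-point
ambiguity caused by exchanging the structural equations is well known
\citep{rigobon2003,lacerda2008}. \citet{mo2026} point out that the exchange is
ruled out by stability or by a zero effect, and we use both observations.

The closest work is \citet{li2024}, from which we take the model, the
assumptions, the procedure and the statements to be proved. Other identification
results need different hypotheses. \citet{xie2024} require two valid instruments
for each causal relationship present, together with a genericity condition.
\citet{mo2026} require independent, non-Gaussian direct effects.
\citet{zou2026} treat acyclic graphs in which every error is heteroscedastic.

\subsection{Our contributions}

First, we prove Theorems 1--3 of \citet{li2024}, with no added hypothesis, from
two lemmas of a few lines each. The whole proof is Section~\ref{sec:s1}. The
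main simplification is that the two runs count the same votes, each ignoring one
coordinate axis. The three terms of the enhanced plurality rule then become a
single comparison between lines, and one moment identity evaluates both runs. We
never solve for the reduced-form coefficients, compute the heterogeneity
covariance, or evaluate a run at a pleiotropic cluster. Nor do we need to infer
from the output which assumption is true, or to treat the three acyclic graphs
separately.

Second, we show that identifiability survives if the comparison between the two
sets of valid instruments is deleted from the enhanced plurality rule. We also
deduce the discovery and inference guarantees of \citet{li2024} under regularity
conditions that we state explicitly. The main proof uses neither addition.

We follow the arXiv version of \citet{li2024}. We could not consult its
supplementary proofs, or the full text of what appears to be its journal version
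(\emph{Biometrika}, 2026, doi:10.1093/biomet/asag035). Our comparison is
therefore with the argument outlined in its main text.

\subsection{Organization}

Section~\ref{sec:model} describes the model and its two lines.
Section~\ref{sec:identification} states the identification results, and
Section~\ref{sec:method} treats the finite-sample procedure.
Section~\ref{sec:discussion} is a brief discussion. All proofs are in the
supplementary material at the end of the paper.

Throughout, a \emph{line} is a line through the origin of the $(x,y)$-plane. The
vertical line is $\{x=0\}$ and the horizontal line is $\{y=0\}$. The
\emph{mirror image} of a statement is obtained by exchanging the roles of the
traits $X$ and $Y$.

\section{Model set-up}\label{sec:model}

Let $X,Y\in\mathbb{R}$ be the traits and $Z\in\mathbb{R}^p$ the candidate
instruments. All have mean zero and finite variance, and $\Sigma=E(ZZ^\T)$ is
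invertible. Expectations that occur in a definition or an assumption are
understood to exist. Writing $a=\beta_\XtoY$ and $b=\beta_\YtoX$ for the causal
effects, the model is
\begin{equation}\label{eq:sem}
Y=aX+\pi_Y^\T Z+R_Y,\qquad X=bY+\pi_X^\T Z+R_X,\qquad ab\neq1.
\end{equation}
Here $R_Y=\xi_Y(U)+\zeta$ and $R_X=\xi_X(U)+\eta$. The unmeasured confounder $U$
is independent of $Z$, the variables $\xi_X(U)$ and $\xi_Y(U)$ have mean zero,
and $E(\zeta\mid\eta,Z,U)=E(\eta\mid\zeta,Z,U)=0$. Conditioning on $Z$ removes
every term containing $\zeta$ or $\eta$ from $R_X$, $R_Y$ and $R_XR_Y$, so
\begin{equation}\label{eq:errors}
E(R_X\mid Z)=E(R_Y\mid Z)=0,\qquad E(R_XR_Y\mid Z)=\kappa,
\end{equation}
where $\kappa=E\{\xi_X(U)\xi_Y(U)\}$ is a constant. Since $ab\neq1$, taking
conditional means in \eqref{eq:sem} gives $E(X\mid Z)=\gamma_X^\T Z$ and
$E(Y\mid Z)=\gamma_Y^\T Z$, where
\begin{equation}\label{eq:gamma}
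\gamma_Y-a\gamma_X=\pi_Y,\qquad \gamma_X-b\gamma_Y=\pi_X.
\end{equation}

Represent instrument $j$ by the identifiable point
$g_j=(\gamma_{X,j},\gamma_{Y,j})$. If $g_j\neq0$, we say that $j$ \emph{votes}
for the line through $g_j$. Let $\calV(L)$ be the set of instruments voting for
a line $L$, and put $N(L)=|\calV(L)|$. The two \emph{structural lines} are
\[
A=\{y=ax\},\qquad B=\{x=by\}.
\]
They are distinct because $ab\neq1$. The line $A$ is never vertical, and $B$ is
vertical exactly when $b=0$. By \eqref{eq:gamma},
\begin{equation}\label{eq:lines}
g_j\in A\iff\pi_{Y,j}=0,\qquad g_j\in B\iff\pi_{X,j}=0.
\end{equation}

\section{Identification of causal effects and directions}
\label{sec:identification}

Theorems \ref{thm:bi}--\ref{thm:dir} below are those of \citet{li2024}, with the
same numbering. Section~\ref{sec:weak} weakens their plurality condition.

\subsection{Bi-directional causal effect identification}

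Let $\calS_D=\{j:\gamma_{D,j}\neq0\}$ for $D\in\{X,Y\}$. The valid instruments
for each direction and the pleiotropic instruments are
\begin{gather*}
\calV_\XtoY=\{j:\pi_{X,j}\neq0,\ \pi_{Y,j}=0\},\qquad
\calV_\YtoX=\{j:\pi_{X,j}=0,\ \pi_{Y,j}\neq0\},\\
\calV_{pl}=\{j:\pi_{X,j}\neq0,\ \pi_{Y,j}\neq0\}.
\end{gather*}

\begin{assumption}\label{ass:main}
The instruments satisfy the enhanced plurality rule
\begin{equation}\label{eq:plurality}
|\calV_\XtoY|>\max\Big(
\max_c\Big|\Big\{j\in\calV_{pl}\cap\calS_X:
\frac{\pi_{Y,j}}{\gamma_{X,j}}=c\Big\}\Big|,\
|\calV_\YtoX|\one(b\neq0),\
|\calV_{pl}\setminus\calS_X|\one(b\neq0)\Big),
\end{equation}
and the covariance heterogeneity vector $h=\cov(YR_Y,Z)$ is nonzero.
\end{assumption}

Assumption 1$'$ is the mirror image of Assumption~\ref{ass:main}. In terms of
votes, \eqref{eq:plurality} has a simple meaning.

\begin{lemma}\label{lem:vote}
Under \eqref{eq:plurality}, every line $L\neq A$ has $N(L)<N(A)$, except
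possibly when $L=B$ and $B$ is vertical.
\end{lemma}

\begin{definition}[Oracle PCH; \citealp{li2024}]\label{def:pch}
Let $(D,D')$ be an ordering of the traits. If the count
$|\{j\in\calS_D:\gamma_{D',j}/\gamma_{D,j}=t\}|$ has more than one maximizer
$t\in\mathbb{R}$, set $m=s=\infty$ and $\calV=\emptyset$. Otherwise let $m$ be
the maximizer and $\calV$ the corresponding set of instruments, and put
\[
\Lambda=D'-mD-E(D'-mD\mid Z),\qquad
\theta_D=\Sigma^{-1}E(\Lambda DZ),\qquad
\theta_{D'}=\Sigma^{-1}E(\Lambda D'Z).
\]
Then set $s=\theta_D^\T\Sigma\theta_{D'}/(\theta_{D'}^\T\Sigma\theta_{D'})$ if
$\theta_{D'}\neq0$, and $s=\infty$ if $\theta_{D'}=0$.
\end{definition}

\emph{Run I} takes $(D,D')=(X,Y)$ and returns $(a_\I,b_\I)=(m,s)$. \emph{Run II}
takes $(D,D')=(Y,X)$ and returns $(a_\II,b_\II)=(s,m)$. A run is
\emph{complete} if both values are finite.

The count in Definition~\ref{def:pch} is $N(\{y=tx\})$ for run I and
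$N(\{x=ty\})$ for run II. So, barring ties, run I \emph{selects} the
non-vertical line with the most votes, and run II selects the non-horizontal
line with the most votes. A run that selects $L$ has $\calV=\calV(L)$. The next
lemma needs only the model.

\begin{lemma}\label{lem:other}
If run I selects $A$, it is complete exactly when $h\neq0$, and it then returns
$(a,b)$. If run II selects $A$, then $a\neq0$; the run is complete exactly when
$bh\neq0$, and it then returns $(1/b,1/a)$.
\end{lemma}

\begin{theorem}\label{thm:bi}
Under Assumption 1 or 1$'$, if $ab\neq0$, then one run returns $(a,b)$ and the
other returns $(1/b,1/a)$. Thus $(a,b)$ is identifiable up to the two points
$(a_\I,b_\I)$ and $(a_\II,b_\II)$, and
\[
a_\I=1/b_\II,\qquad b_\I=1/a_\II.
\]
\end{theorem}

Prior knowledge can separate the two points. If $a>0>b$, then $1/b<0<1/a$, so
$a=\max(a_\I,a_\II)$ and $b=\min(b_\I,b_\II)$. This is Corollary 1 of
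\citet{li2024}. The stability condition $|ab|<1$ also suffices, because the
other point has product $1/(ab)$.

\subsection{Uni-directional causal identification}\label{sec:uni}

\citet{li2024} choose between the runs as follows. If one run is incomplete,
they take the other. If both are complete, they take the one with the larger set
$\calV$, and run I in a tie. Let $(a^\circ,b^\circ)$ be the pair returned by the
chosen run.

\begin{theorem}\label{thm:uni}
Under Assumption 1 or 1$'$, if $ab=0$, then some run is complete, and every
complete run that maximizes $|\calV|$ among the complete runs returns $(a,b)$.
In particular $(a,b)=(a^\circ,b^\circ)$ is identifiable.
\end{theorem}

This formulation shows that the tie-breaking convention is immaterial, and it
makes the claim symmetric in the two traits.

\subsection{Causal direction identification}

Code the causal direction as $\calH=2$ if $ab\neq0$, and as
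$\calH=\one(a\neq0)-\one(b\neq0)$ otherwise. Its observable counterpart is
$\calH^\circ=2$ if none of $a_\I,b_\I,a_\II,b_\II$ is zero, and
$\calH^\circ=\one(a^\circ\neq0)-\one(b^\circ\neq0)$ otherwise.

\begin{theorem}\label{thm:dir}
Under Assumption 1 or 1$'$, we have $\calH=\calH^\circ$, so the causal direction
is identifiable.
\end{theorem}

\subsection{Identification under a weaker plurality rule}\label{sec:weak}

For identifiability alone, it does not matter which structural line wins the
vote.

\begin{proposition}\label{prop:weak}
Suppose that
\begin{equation}\label{eq:weak}
|\calV_\XtoY|>\max_c\big|\{j\in\calV_{pl}:\pi_{Y,j}/\pi_{X,j}=c\}\big|
\quad\text{and}\quad h\neq0,
\end{equation}
or that the mirror image of \eqref{eq:weak} holds. Then the unordered pair
$\{A,B\}$ and the direction $\calH$ are identifiable. The pair $(a,b)$ is
identifiable if $ab=0$, and identifiable up to $(1/b,1/a)$ otherwise.
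\end{proposition}

The inequality in \eqref{eq:weak} says that $A$ has more votes than every
non-structural line. It is \eqref{eq:plurality} without the middle term, and it
does not involve the causal effects. For example, take $p=2$, $\pi_X=(1,0)^\T$,
$\pi_Y=(0,1)^\T$, $ab\neq0$ and $h\neq0$. Then \eqref{eq:weak} holds, while
Assumptions 1 and 1$'$ both fail.

\section{Finite-sample method}\label{sec:method}

\subsection{The procedure}

Given $n$ independent and identically distributed observations, Algorithm 1 of
\citet{li2024} carries out each run in two steps.

\begin{enumerate}
\item Compute least squares estimates $\hat\gamma_D,\hat\gamma_{D'}$. Keep $j$
if $|\hat\gamma_{D,j}|\geq\hat\sigma_{D,j}(\log n/n)^{1/2}$, and put
$\hat r_j=\hat\gamma_{D',j}/\hat\gamma_{D,j}$. For each kept $j$, let $\hat Q_j$
count the kept $k$ with
$|\hat r_k-\hat r_j|\leq\hat\sigma_{k\to j}(\log n/n)^{1/2}$. Let $\hat\calV$ be
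the set of maximizers of $\hat Q_j$. The run is incomplete if nothing is kept or
$|\hat\calV|\neq\max_j\hat Q_j$.

\item Let $\hat m$ be the two-stage least squares coefficient of $D'$ on $D$,
with the components of $Z$ in $\hat\calV$ as instruments and the rest as
controls. Let $\hat\Lambda$ be the least squares residual of $D'-\hat mD$ on
$Z$. Compute $\hat\theta_D,\hat\theta_{D'}$ and $\hat s$ as in
Definition~\ref{def:pch}, using $\hat\Lambda$ and sample moments. The run is
incomplete if $\hat\theta_{D'}^\T\hat\Omega\hat\theta_{D'}$ is below the
quantile $\chi^2_p(1-1/n)$.
\end{enumerate}

Their Algorithm 2 attaches to each effect estimate a Wald interval of half-width
$z_{1-\alpha/2}\hat\sigma/\sqrt n$. If both runs are complete and all four
intervals exclude zero at $\alpha=1/n$, it sets $\widehat\calH=2$ and reports
the run with the larger estimate of $a$. Otherwise it reports the run chosen as
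in Section~\ref{sec:uni} and sets
$\widehat\calH=\one\{0\notin\CI_a(1/n)\}-\one\{0\notin\CI_b(1/n)\}$. Here
$\CI_a(\alpha)$ and $\CI_b(\alpha)$ are the intervals of the reported run.

\subsection{Theoretical guarantees}

\citet{li2024} leave their variance formulas, and the details of their modified
two-stage least squares step, to their supplement. We use the ordinary two-stage
least squares estimate and allow any variance estimators that satisfy the
following condition.

\begin{assumption}\label{ass:reg}
The distribution of $(X,Y,Z)$ is fixed and has finite sixth moments. Each
$\hat\sigma^2$, and the matrix $n\hat\Omega^{-1}$, is consistent for the
asymptotic variance of the statistic it scales, and that variance is
nonsingular.
\end{assumption}

The condition concerns only the statistics that the oracle runs call for. These
are $\hat\gamma_{D,j}$ for all $j$; $\hat r_k-\hat r_j$ for distinct
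$j,k\in\calS_D$; $\hat m$ and $\hat\theta_{D'}$ when $m$ is finite; and $\hat s$
when $s$ is finite. The last three are computed with the oracle set $\calV$.
Section~\ref{sec:s3} shows that all are smooth functions of sample moments, so
the usual delta-method variance estimators are consistent.

\begin{theorem}[Consistent discovery]\label{thm:disc}
Under Assumption~\ref{ass:reg} and either Assumption 1 or 1$'$,
$\pr(\widehat\calH=\calH)\to1$.
\end{theorem}

\begin{theorem}[Inference]\label{thm:inf}
Under the conditions of Theorem~\ref{thm:disc}, suppose also that $ab=0$ or
$a>0>b$. Then, for each $\alpha\in(0,1)$, both $\pr\{a\in\CI_a(\alpha)\}$ and
$\pr\{b\in\CI_b(\alpha)\}$ tend to $1-\alpha$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

What the data identify is an unordered pair of lines. The relationship is
acyclic exactly when one of them is a coordinate axis, and the axis then tells
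us which line belongs to which equation. Under feedback either assignment is
possible, which accounts for the two points in Theorem~\ref{thm:bi}.

The proofs use the errors only through \eqref{eq:errors}, so they apply to any
confounding mechanism with those moments. The limits in Section~\ref{sec:method}
are for a fixed distribution. They give no uniform guarantee when instruments
are weak or nearly valid.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary material}

\section{Proofs of the identification theorems}\label{sec:s1}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
By \eqref{eq:lines}, $\calV(A)=\calV_\XtoY$ and $\calV(B)=\calV_\YtoX$, and
$\calV_{pl}$ consists of the voters for non-structural lines. By
\eqref{eq:gamma}, a non-structural line $y=tx$ has voters
$\{j\in\calV_{pl}\cap\calS_X:\pi_{Y,j}/\gamma_{X,j}=t-a\}$, so the first term of
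\eqref{eq:plurality} covers it. This leaves $B$ and the vertical line. If $b=0$,
they coincide and form the stated exception. If $b\neq0$, their voters are
$\calV_\YtoX$ and $\calV_{pl}\setminus\calS_X$, which the other two terms cover.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:other}]
By \eqref{eq:sem} and \eqref{eq:errors},
\begin{equation}\label{eq:key}
E\{R_Y(X-bY)\mid Z\}=E\{R_Y(\pi_X^\T Z+R_X)\mid Z\}=\kappa.
\end{equation}
Since $E(Z)=0$, this gives $E(R_YXZ)=bE(R_YYZ)=bh$, which is the moment equation
of \citet{lewbel2012} and \citet{li2024}. If run I selects $A$, then $m=a$ and
$\Lambda=R_Y$. If run II selects $A$, then $A$ is not horizontal, so $a\neq0$,
$m=1/a$ and $\Lambda=-R_Y/a$. In both cases
\[
\theta_Y\text{ is a nonzero scalar times }\Sigma^{-1}h,\qquad
\theta_X=b\,\theta_Y.
\]
Run I therefore has $s=b$ if $h\neq0$, and $s=\infty$ otherwise. Run II has
$s=1/b$ if $bh\neq0$, and $s=\infty$ otherwise.
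\end{proof}

The assertions about the runs in Theorems~\ref{thm:bi} and~\ref{thm:uni} are
their own mirror images, so it suffices to prove them under
Assumption~\ref{ass:main}.

\begin{proof}[Proof of Theorem~\ref{thm:bi}]
As $b\neq0$, Lemma~\ref{lem:vote} gives $A$ more votes than any other line. As
$a\neq0$, it is neither horizontal nor vertical. Both runs therefore select $A$,
and Lemma~\ref{lem:other} gives their outputs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uni}]
Run I ignores the vertical line, so it selects $A$ by Lemma~\ref{lem:vote} and
is complete by Lemma~\ref{lem:other}. A maximizing complete run thus selects a
line with at least $N(A)$ votes, which is $A$ or $B$ by Lemma~\ref{lem:vote}. By
Lemma~\ref{lem:other} and its mirror image, a complete run that selects a
structural line returns $(a,b)$ unless both $a$ and $b$ are nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
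If $ab\neq0$, none of the four outputs is zero, by Theorem~\ref{thm:bi}. If
$ab=0$, then $(a^\circ,b^\circ)=(a,b)$ by Theorem~\ref{thm:uni}, and in
particular one output is zero. In either case $\calH^\circ=\calH$.
\end{proof}

\section{Proof of Proposition~\ref{prop:weak}}

Consider the following construction, which uses only the distribution of
$(X,Y,Z)$. Take any line $L=\{ux+vy=0\}$ with the most votes, and put
\[
\Lambda=uX+vY-E(uX+vY\mid Z),\qquad
q=E\{(\Lambda X,\Lambda Y)\mid Z\}-E\{(\Lambda X,\Lambda Y)\}.
\]
If the random point $q$ is not almost surely zero, let $L'$ be the span of its
support. Otherwise let $L'$ be any line with the most votes among those other
than $L$. We claim that $\{L,L'\}=\{A,B\}$.

The construction is symmetric in the traits, so we may assume \eqref{eq:weak}.
By \eqref{eq:gamma}, one invertible linear map sends every $g_j$ to
$(\pi_{X,j},\pi_{Y,j})$. Hence \eqref{eq:weak} gives $A$ more votes than every
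non-structural line, and $L$ is $A$ or $B$. Correspondingly, $\Lambda$ is a
nonzero multiple of $R_Y$ or $R_X$. By \eqref{eq:key} or its mirror image, $q$
lies almost surely on the other structural line. This proves the claim unless
$q=0$ almost surely. In that case $L=A$ would make $E(R_YY\mid Z)$ constant and
so force $h=0$. Thus $L=B$, and then $L'=A$.

It remains to label the two lines. One of them is a coordinate axis exactly when
$ab=0$. The labels are then forced, since $A$ cannot be vertical and $B$ cannot
be horizontal. If $ab\neq0$, the two labellings give $(a,b)$ and $(1/b,1/a)$,
and both have $\calH=2$. \qed

\section{Proofs of Theorems~\ref{thm:disc} and~\ref{thm:inf}}\label{sec:s3}

Let $\hat M$ be the vector of sample moments of $(X,Y,Z)$ of degree at most
three, and let $M=E(\hat M)$. If $f$ is smooth near $M$, then
$\sqrt n\{f(\hat M)-f(M)\}$ is asymptotically normal by the central limit
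theorem and the delta method. Under Assumption~\ref{ass:reg}, the studentized
norm of $f(\hat M)$ is thus $O_p(1)$ if $f(M)=0$, and is $\sqrt n\{c+o_p(1)\}$
with $c>0$ otherwise. The thresholds $(\log n)^{1/2}$, $z_{1-1/(2n)}$ and
$\{\chi_p^2(1-1/n)\}^{1/2}$ tend to infinity and are $O\{(\log n)^{1/2}\}$. So
each threshold comparison correctly decides whether $f(M)=0$, with probability
tending to one. We apply this finitely many times. Statements below about the
choices of the procedure hold with probability tending to one.

In Step 1 the kept set is $\calS_D$. For $j\in\calS_D$ the ratio $\hat r_j$ is
smooth near $M$, so $\hat Q_j$ is the number of votes for the line through
$g_j$. If $\calS_D$ is empty, the sample and oracle runs are both incomplete.
Otherwise, if $k$ eligible lines share the largest count, then
$|\hat\calV|=k\max_j\hat Q_j$. The step is therefore passed exactly when the
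oracle mode is unique, and then $\hat\calV=\calV$.

In Step 2, with $\hat W=\{(\hat\Sigma^{-1})_{\calV,\calV}\}^{-1}$, we have
\[
\hat m=\frac{\hat\gamma_{D,\calV}^\T\hat W\hat\gamma_{D',\calV}}
{\hat\gamma_{D,\calV}^\T\hat W\hat\gamma_{D,\calV}}.
\]
This function of $\hat M$ is smooth near $M$ and equals $m$ at $M$, because
$\gamma_{D',\calV}=m\gamma_{D,\calV}$ and $\gamma_{D,\calV}\neq0$. Since
$\hat\Lambda=D'-\hat mD-(\hat\gamma_{D'}-\hat m\hat\gamma_D)^\T Z$, the vectors
$\hat\theta_D$ and $\hat\theta_{D'}$ are also smooth, with values $\theta_D$ and
$\theta_{D'}$ at $M$. The step is therefore passed exactly when
$\theta_{D'}\neq0$, and then $\hat s$ is smooth with value $s$.

Each sample run thus agrees with its oracle run on completeness. If complete, it
has the same set $\calV$, and its intervals at $\alpha=1/n$ contain zero exactly
when the oracle values are zero. Theorems~\ref{thm:bi} and~\ref{thm:uni} now
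give $\widehat\calH=\calH$, which proves Theorem~\ref{thm:disc}.

The reported run is a fixed one whose oracle output is $(a,b)$. For $ab=0$ this
is Theorem~\ref{thm:uni}. For $a>0>b$ it holds because the two estimates of $a$
converge to $a>0$ and $1/b<0$. The reported intervals therefore coincide with
Wald intervals for fixed, asymptotically normal estimators of $a$ and $b$ with
consistent standard errors. Slutsky's theorem gives Theorem~\ref{thm:inf}. \qed

\end{document}
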